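# The Expected Number of Overlaps and Holes in Random ReLU Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network changes the topology of its input by gluing points together. The number of overlaps between its linear regions has been proposed as a measure of expressivity, but its dependence on the architecture was left open.

We determine its expected order at initialization. The input is a cube of fixed dimension $d$. The network has $L\le\sqrt n/\log n$ hidden layers of large width $n$, Gaussian He weights, Gaussian biases of fixed positive variance, and a linear output of fixed dimension $m\le 2d$. The expected number of linear regions has order $R=(n\sqrt L)^d$, and the expected number of overlapping pairs of regions has order
$$R^2n^{-m}+R\,n^{-(m-d+1)/2},$$
where the second term gains a factor $\log n$ when $m=d+1$.

These overlaps create holes. At fixed depth and for $d+2\le m\le 2d$, the expected mod 2 Betti number of the representation in degree $2d-m+1$ has order $n^{(3d-m-1)/2}$. For $m=2d$ we determine the expected first Betti number jointly in width and depth. For a curve in the plane it has order $L+\sqrt L\log n$.

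## 1 Introduction

A standard way to measure the expressivity of a ReLU network is to count its linear regions. The largest possible count is exponential in depth (Montúfar et al., 2014), whereas the expected count at initialization is at most polynomial in the number of neurons (Hanin & Rolnick, 2019). Typical networks therefore need a theory of their own.

Another way is topological. One can bound the Betti numbers of decision regions (Bianchini & Scarselli, 2014; Ergen & Grillo, 2024), follow the homology of a dataset through the layers (Naitzat et al., 2020), or study obstructions in narrow networks (Ren & Lim, 2026).

Beshkov (2026a) connects the two viewpoints. A representation $\Phi(\mathcal M)$ is a quotient of the input $\mathcal M$, and points are identified either by a drop of rank inside one region or by an overlap between the images of different regions. That paper proposes the number of overlaps as a measure of expressivity, and asks how it relates to the number of regions as width and depth vary. Later work constructs networks with prescribed Betti numbers (Beshkov, 2026b). Results on injectivity tell us when no gluing occurs (Puthawala et al., 2022; Xie, 2026). To our knowledge, no previous result gives the amount of gluing, or the resulting Betti numbers, in a typical network.

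The infinite-width limit is a poor guide here, because its derivative is rough (Balduzzi et al., 2017; see also the numerical evidence on critical points in Di Lillo, 2025). We will see that in many dimensions most overlaps are microscopic, and their number diverges with the width.

### 1.1 Our contributions

We work with Gaussian-initialized networks on a cube, with fixed input and output dimensions and depth at most $\sqrt n/\log n$.

Theorem 4.1 gives matching upper and lower bounds on the expected number of overlapping pairs. It covers every output dimension $m\le 2d$, with constants independent of both width and depth.

Theorem 4.2 turns overlaps into homology. For $d<m\le2d$ it shows that the expected number of holes diverges with the width. It gives the exact order of the highest Betti number when $m=2d$, and also when $m\ge d+2$ and the network is not too deep.

Corollary 4.3 shows that for $m>d$ these overlaps escape any exact test that starts from sampled points.

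## 2 Decompositions of Random Networks

### 2.1 Networks and linear regions

The following assumptions hold throughout.

- The input is $\mathcal M=[0,1]^d$.
- The network $\Phi:\mathcal M\to\mathbb R^m$ has $L$ hidden ReLU layers of width $n$ and an affine output layer.
- All parameters are independent centered Gaussians. Weights have variance $2/\text{fan-in}$ (He et al., 2015), and biases have variance $s^2>0$.
- The numbers $d,m,s$ are fixed, $n$ is sufficiently large, and $1\le L\le\sqrt n/\log n$.

Positive constants $c,C$ depend only on $d,m,s$ and on other quantities declared to be fixed. We write $X\asymp Y$ for $cY\le X\le CY$.

**Definition 2.1.** A *region* is a nonempty set consisting of all interior points of $\mathcal M$ at which the hidden preactivations have a prescribed pattern of nonzero signs.

Regions are open convex polytopes on which $\Phi$ is affine. Almost surely their closures cover $\mathcal M$. There are at most $(n+1)^{dL}$ of them.

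### 2.2 The overlap number

**Definition 2.2.** The *overlap number* $O$ is the number of unordered pairs of distinct regions $G,G'$ with $\Phi(G)\cap\Phi(G')\neq\emptyset$.

Since regions are open, sharing a face does not count as overlapping. The overlap decomposition of Beshkov (2026a) is built from pairwise intersections of this kind, which are then merged into classes. We count the pairs before merging.

We write $\beta_j$ for the dimension of $H_j(\Phi(\mathcal M);\mathbb F_2)$. The cube is contractible, so every hole has been created by the network.

## 3 Relating Overlaps and Homology

We will show that, with overwhelming probability, the hidden layers embed the cube. All gluing then happens in the output layer, which is a random projection.

**Definition 3.1.** Two disjoint boxes $U,U'\subset\mathcal M$ carry a *closed overlap* if $\Phi(x)=\Phi(y)$ has a solution in $U\times U'$ and none on the boundary of $U\times U'$.

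**Proposition 3.2.** *Let $d<m\le2d$ and $k=2d-m+1$. Fix hidden layers that are injective on $\mathcal M$, and fix finitely many pairs of disjoint boxes, with no two boxes sharing an interior point. For almost every output layer:*

1. *The points that are glued to another point form a set of dimension at most $2d-m$, and $\beta_j=0$ for $j>k$.*
2. *If $m\ge d+2$, then $\beta_k\le O$. If $m=2d$, then $\beta_1=O$.*
3. *$\beta_k$ is at least the number of the given pairs of boxes that carry a closed overlap.*

The proof, in Appendix B.1, uses classical general position. It is an elementary case of computing the homology of an image from its multiple points (Goryunov & Mond, 1993).

## 4 Results

### 4.1 The number of overlaps

Put
$$\delta=\frac1{n\sqrt L},\qquad R=\delta^{-d}.$$

**Theorem 4.1.** *Under the assumptions of Section 2.1, the expected number of regions is $\asymp R$. For $1\le m\le 2d$,*
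$$\mathbb E\,O\ \asymp\ \frac{R^2}{n^{m}}+\frac{R\,\Lambda}{n^{(m-d+1)/2}},\qquad
\Lambda=\begin{cases}\log n& m=d+1,\\ 1&\text{otherwise.}\end{cases}$$

At fixed depth this gives three phases.

| Output dimension | $\mathbb E\,O$ | Dominant overlaps |
|---|---|---|
| $m\le d$ | $n^{2d-m}$ | between distant regions |
| $m=d+1$ | $n^{d-1}\log n$ | at all scales equally |
| $d+2\le m\le2d$ | $n^{(3d-m-1)/2}$ | between regions at distance $O(\delta)$ |

For $m>2d$, general position gives $O=0$ whenever the hidden layers are injective.

The two terms have a simple interpretation. A typical region has size $\delta$, while the hidden layers bring distant points to distance about $L^{-1/2}=n\delta$. Two distant regions therefore collide with probability about $n^{-m}$. Nearby regions have Jacobians that differ by about $n^{-1/2}$. They can collide only where the output Jacobian is that close to losing rank, which is a condition of codimension $m-d+1$.

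### 4.2 The number of holes

**Theorem 4.2.** *Under the assumptions of Section 2.1, let $d<m\le2d$ and $k=2d-m+1$. With probability at least $1-e^{-\sqrt n}$, we have $\beta_j=0$ for all $j>k$. Moreover:*

1. *$\mathbb E\,\beta_k\ge c\,L^{d/2}n^{(3d-m-1)/2}$.*
2. *If $m\ge d+2$ and $L\le n^{(m-d-1)/d}$, then $\mathbb E\,\beta_k\asymp L^{d/2}n^{(3d-m-1)/2}$.*
3. *If $m=2d$, then*
$$\mathbb E\,\beta_1\asymp\begin{cases}L+\sqrt L\,\log n& d=1,\\ L^d+L^{d/2}n^{(d-1)/2}& d\ge2.\end{cases}$$

For example, at fixed depth a square mapped to $\mathbb R^4$ acquires about $\sqrt n$ independent loops on average. A three-dimensional cube mapped to $\mathbb R^5$ acquires about $n^{3/2}$ two-dimensional holes.

### 4.3 Overlaps that samples miss

**Corollary 4.3.** *Under the assumptions of Section 2.1, let $d<m\le 2d$. Draw any finite sample from a density on $\mathcal M$, independently of the network. With probability at least $1-e^{-\sqrt n}$, no sample point is glued to any other point of $\mathcal M$. Nevertheless, $\mathbb E\,\beta_{2d-m+1}\to\infty$ as $n\to\infty$.*

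## 5 Discussion

### 5.1 Overlaps as a measure of expressivity

The number of regions does not determine the number of overlaps. The term $R^2n^{-m}$ is quadratic in the number of regions obtained through depth, but grows like $R^{2-m/d}$ in the number obtained through width. For $m=2d$ this term does not depend on the width at all.

For $m\ge d+2$ and fixed depth, width mainly adds small overlaps. By inequality (7) below, pairs glued at distance at least $K\delta$ contribute at most a fraction $C\min(K,n)^{-(m-d-1)/2}$ of $\mathbb E\,O$.

### 5.2 Homological type 2 errors

Beshkov (2026a) uses this term for identifications that a finite dataset misses. The linear program in that paper fixes a sample point and looks for a partner in another region. In the setting of Corollary 4.3 and in exact arithmetic, it finds none with overwhelming probability, however large the sample is. To detect an overlap between two known regions, both points must be variables of the program.

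### 5.3 Limitations

Our growth laws concern expectations for untrained networks on a cube. We do not determine the Betti numbers below degree $2d-m+1$, or for $m\le d$. For $d<m<2d$, the order of the highest one remains open outside the range in part 2 of Theorem 4.2. We also do not count merged overlap classes, whose number need not grow with $O$.

## 6 Conclusion

For Gaussian-initialized networks on a cube, of depth at most $\sqrt n/\log n$, the overlap number follows a two-term law. One term counts collisions between distant regions. The other counts small local self-intersections, which give the representation an expected number of holes that diverges with the width when $d<m\le 2d$. This provides a baseline against which the topological effect of training can be measured.

## References

- Balduzzi, D., et al. (2017). The shattered gradients problem. *ICML*.
- Beshkov, K. (2026a). A quotient homology theory of representation in neural networks. *TMLR*; arXiv:2502.01360.
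- Beshkov, K. (2026b). Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931.
- Bianchini, M., & Scarselli, F. (2014). On the complexity of neural network classifiers. *IEEE TNNLS*.
- Burkholder, D. (1973). Distribution function inequalities for martingales. *Ann. Probab.*
- Cho, Y., & Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Di Lillo, S. (2025). Critical points of random neural networks. arXiv preprint.
- Ergen, E., & Grillo, M. (2024). Topological expressivity of ReLU neural networks. *COLT*.
- Goryunov, V., & Mond, D. (1993). Vanishing cohomology of singularities of mappings. *Compositio Math.*
- Grünbaum, B. (1968). Grassmann angles of convex polytopes. *Acta Math.*
- Hanin, B., & Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*
- Hanin, B., & Rolnick, D. (2019). Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*.
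- Hayou, S., Doucet, A., & Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- He, K., et al. (2015). Delving deep into rectifiers. *ICCV*.
- Leshno, M., et al. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Montúfar, G., et al. (2014). On the number of linear regions of deep neural networks. *NeurIPS*.
- Naitzat, G., Zhitnikov, A., & Lim, L.-H. (2020). Topology of deep neural networks. *JMLR*.
- Puthawala, M., et al. (2022). Globally injective ReLU networks. *JMLR*.
- Ren, J., & Lim, L.-H. (2026). Low-dimensional topology of deep neural networks. arXiv:2606.31856.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wendel, J. (1962). A problem in geometric probability. *Math. Scand.*
- Xie, X. (2026). The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.

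## A Prerequisites

### A.1 Normalization

Divide all preactivations by $s$, rescale the input, and discard the output bias. Then $\mathcal M$ is a cube of constant side length in the nonnegative orthant, and
$$h_0(x)=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sqrt{2/n}\,(z_l)_+,\qquad \Phi=Ah_L,$$
where all entries of $W_l,b_l,A$ are independent standard normals. Let $\mathcal F_l$ be generated by the first $l$ layers.

Put $a_l=(h_l,1)$ and $q_l=|a_l|^2$. A neuron of layer $l$ has preactivation $\omega\cdot a_{l-1}$, where $\omega=(w,b)$ is standard Gaussian.

Let $D_l(x)$ be the diagonal matrix marking the neurons of layer $l$ that are active at $x$. Let $P_{j\to l}(x)$ be the ordered product of the matrices $\sqrt{2/n}\,D_i(x)W_i$ over $j<i\le l$. The Jacobian of $h_l$ is $J_l(x)=P_{0\to l}(x)$.

An event is *negligible* if its probability is at most $n^Ce^{-cn/L}$. A union of polynomially many such events is negligible. Since $n/L\ge\max(L\log^2n,\sqrt n\log n)$, a negligible event has probability at most $e^{-\sqrt n}$. It also contributes less than any fixed negative power of $n$ to the expectation of a quantity bounded by $n^{CL}$. This applies to the number of regions, to $O$, and, by the nerve theorem, to $\beta_k$.

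### A.2 Standard tools

We use Bernstein's inequality for subexponential variables and the Sudakov–Fernique inequality (Vershynin, 2018). The latter says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.

For nonnegative adapted variables and $p\ge1$, we use (Burkholder, 1973)
$$\mathbb E\Big(\sum X_i\Big)^p\le C_p\,\mathbb E\Big(\sum\mathbb E[X_i\mid\text{past}]\Big)^p+C_p\sum\mathbb E X_i^p.\tag{1}$$

We also use that ReLU networks with one hidden layer are dense in the continuous functions on a cube (Leshno et al., 1993).

## B Proofs

### B.1 Proof of Proposition 3.2

**General position.** Triangulate $\mathcal M$ so that the closed regions and the given boxes are subcomplexes. Almost every $A$ has the following two properties.

- **(P1)** For open simplices $\sigma,\sigma'$, the pairs $x\ne y$ in $\sigma\times\sigma'$ with $\Phi(x)=\Phi(y)$ form a set of dimension at most $\dim\sigma+\dim\sigma'-m$.
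- **(P2)** The triples of distinct points with a common image form a set of dimension at most $3d-2m$.

Negative dimension means that the set is empty.

Each pair imposes $m$ independent linear conditions on $A$. Counting dimensions in the semialgebraic set of triples $(A,x,y)$ gives (P1), for any $m$. The same count gives (P2) for triples whose hidden images $p_1,p_2,p_3$ are not collinear, since these impose $2m$ conditions.

For collinear triples, let $E_1,E_2$ be the affine hulls of the embedded simplices containing $p_1,p_2$. Almost surely $A$ is injective on any given flat of dimension at most $m$. We may therefore assume that $p_3\notin E_1\cup E_2$ and that $E_1\cup E_2$ spans a flat of dimension at least $m+1$. The linear spans of $E_1-p_3$ and $E_2-p_3$ then meet in dimension at most $2d-m+1$. So these collinear triples form a set of dimension at most $3d-m$. Each imposes $m$ conditions, which proves (P2).

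**Part 1.** Subdivide so that $\Phi:\mathcal M\to Y=\Phi(\mathcal M)$ is simplicial. It is injective on each region and each simplex. Let $Z$ be the kernel of the surjection $C_*(\mathcal M;\mathbb F_2)\to C_*(Y;\mathbb F_2)$. It is spanned by sums $\sigma+\sigma'$ of distinct simplices with the same image, which we call partners.

By (P1), $Z_j=0$ for $j>k-1$. Since $\mathcal M$ is contractible, the long exact sequence gives $H_j(Y)\cong H_{j-1}(Z)$ for $j\ge1$. This proves part 1, and shows that $\beta_k$ is the dimension of the space of $(k-1)$-cycles in $Z$.

**Part 2.** By (P2), a $(k-1)$-simplex has at most one partner. By (P1), the interiors of two such partners lie in regions $G,G'$, which must be distinct. For every overlapping pair, $\Phi(G)\cap\Phi(G')$ is convex of dimension $k-1$.

If $m=2d$, each of these intersections is a point and gives one basis element of $Z_0$. Hence $\beta_1=O$.

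If $d+2\le m<2d$, then (P2) shows that no $(k-2)$-simplex has two partners. A $(k-2)$-simplex in $G$ over the interior of $\Phi(G)\cap\Phi(G')$ is therefore a face of exactly two $(k-1)$-simplices that have partners. Both lie over this intersection. A cycle must thus have a constant coefficient on each intersection, so $\beta_k\le O$.

**Part 3.** Suppose $U,U'$ carry a closed overlap. By (P1), the map $(x,y)\mapsto\Phi(x)-\Phi(y)$ is a submersion on every product of open simplices of the original triangulation on which it vanishes. Its zero set in $U\times U'$ is therefore a nonempty closed piecewise linear manifold of dimension $k-1$.

The top simplices of this manifold are pairs of partners $(\sigma,\sigma')$. The sum of $\sigma+\sigma'$ over them is a nonzero cycle of $Z$, supported in the interiors of $U$ and $U'$. Different pairs of boxes give cycles with disjoint supports. ∎

### B.2 Uniform estimates on all regions

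**Lemma B.1.** *Let $Y_l=\frac2n\sum_{i=1}^nX_{l,i}$ be adapted. Suppose that, given the past, the $X_{l,i}$ are i.i.d., each lies between $0$ and the square of a standard normal, and the mean $\mu_l$ of $Y_l$ is at least a fixed positive constant. Let $0<\eta\le1/2$. Outside an event of probability $n^Ce^{-c\eta^2n/L}$, every product of $Y_l/\mu_l$ over an interval of layers lies in $[e^{-\eta},e^\eta]$.*

*Proof.* The variable $y_l=Y_l/\mu_l-1$ has conditional moment generating function at most $e^{Ct^2/n}$ for $|t|\le cn$. Hence, outside an event of the stated probability, all interval sums of the $y_l$ have modulus at most $\eta/2$, and all $y_l^2\le\eta/(2L)$. Now use $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. ∎

For an $\mathcal F_{l-1}$-measurable unit vector $u$, the symmetry $\omega\mapsto-\omega$ shows that $\mathbf 1\{z(x)>0\}(\omega\cdot u)^2$ has mean $1/2$, as in Hanin & Nica (2020). Thus, for fixed $x$ and $\eta$ and a given $\mathcal F_j$-measurable vector $u$, outside a negligible event
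$$e^{-\eta}|u|\le|P_{j\to l}(x)u|\le e^{\eta}|u|\quad\text{for all }l\ge j.\tag{2}$$
Whenever we normalize a zero vector below, any unit vector may be used in its place.

**Lemma B.2.** *Let $0<\eta\le1/2$. Outside an event of probability $n^Ce^{-c\eta^2n/L}$, the following holds for every $1\le l\le L$ and every region $G$ of the first $l$ layers. At least $n/4$ neurons of layer $l$ are active on $G$, and the affine map $T$ that agrees with $h_l$ on $G$ satisfies*
$$\big|\,|T(\xi)|^2-|\xi|^2-l\,\big|\le\eta\,(|\xi|^2+l)\quad\text{for all }\xi\in\mathbb R^d.\tag{3}$$

*Proof.* We average over signs, in the manner of Wendel (1962). Fix diagonal $0/1$ matrices $D=(D_1,\dots,D_l)$. Define affine maps by $T^0=\mathrm{id}$, $\zeta_j=W_jT^{j-1}+b_j$ and $T^j=\sqrt{2/n}\,D_j\zeta_j$. Then $D$ belongs to a region exactly when the $\zeta_j$ take the corresponding strict signs at some interior point of $\mathcal M$.

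Let $S_j$ be diagonal sign matrices, with $S_0=I$. The substitution $(W_j,b_j)\mapsto(S_jW_jS_{j-1},S_jb_j)$ preserves the law of the parameters and the function $|T^l|$, and replaces $\zeta_j$ by $S_j\zeta_j$. The $nl$ coordinates of the $\zeta_j$ take at most $(nl+1)^d$ strict sign patterns. If $E_D$ is the event that the conclusion fails for $D$, then
$$\mathbb P(D\text{ belongs to a region},\ E_D)\le(nl+1)^d\,2^{-nl}\,\mathbb P(E_D).$$
After summing over $D$, it suffices to treat independent uniformly random masks.

For these, the number of active neurons is binomial, and $|T^j(\xi)|^2=Y_j(|T^{j-1}(\xi)|^2+1)$, with $Y_j$ as in Lemma B.1 and $\mu_j=1$. This gives (3) with $\eta/C$ at each of the points $0$, $\pm\sqrt l\,e_i$, $\sqrt l(e_i+e_j)$. These values control the coefficients of a quadratic polynomial, so (3) follows for all $\xi$. ∎

Let $J$ be the linear part of $T$. Applying (3) at $\xi=x\pm\sqrt l\,v$, for $x\in G$ and a unit vector $v$, gives
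$$|\langle Jv,h_l(x)\rangle|\le C+\eta\sqrt l.\tag{4}$$

Fix a small constant $\eta$, and let $\mathcal G_l\in\mathcal F_l$ be the event that the lemma holds up to layer $l$. The complement of $\mathcal G_L$ is negligible. On $\mathcal G_l$ we have:

- **(G1)** All singular values of $J_l$ lie in $[1/2,2]$, the map $h_l$ is $2$-Lipschitz, and $q_l\asymp l+1$.
- **(G2)** The component of $(J_l(x)v,0)$ orthogonal to $a_l(x)$ has norm at least $c|v|$.
- **(G3)** Almost surely, $h_l$ is injective.

Property (G1) is immediate from (3). Property (G2) follows from (4) once $l$ exceeds a constant. For smaller $l$, the last coordinate of $a_l$ gives the lower bound $|J_lv|/\sqrt{q_l}$.

For (G3), almost surely no $d+1$ preactivations of one layer vanish at the same point, because the biases have densities. Each point therefore has at least $n/4-d\ge2d+1$ active neurons in that layer. If $h_l(x)=h_l(y)$, the corresponding rows of $W_l$ annihilate $h_{l-1}(x)-h_{l-1}(y)$. Apply (P1) to each set of $2d+1$ rows and use induction on $l$.

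Finally, take $\eta=1/(2\sqrt L)$ in (4). Outside an event of probability $n^Ce^{-c\log^2n}$,

- **(G4)** every $q_l$ is $C$-Lipschitz on $\mathcal M$.

### B.3 Two points and small neighborhoods

Fix $x\ne y$ in $\mathcal M$. Put
$$\varepsilon=|x-y|,\qquad \Delta_l=h_l(y)-h_l(x),\qquad \tau_l=\min(\varepsilon,(l+1)^{-1/2}),\qquad\tau=\tau_L.$$
Let $\theta_l\in[0,\pi/2]$ be the angle between $a_l(x)$ and $a_l(y)$.

A neuron *flips* if it is active at exactly one of $x,y$. In layer $l+1$ this has conditional probability $\theta_l/\pi$. The event depends only on the polar angle of the projection of $\omega$ to a plane. Hence, for unit vectors $u$,
$$\mathbb E\big[\mathbf 1_{\rm flip}|\omega\cdot u|^p\mid\mathcal F_l\big]\le C_p\theta_l.\tag{5}$$

The next lemma is a finite-width form of the polynomial convergence of correlations known at infinite width (Hayou et al., 2019).

**Lemma B.3.** *On $\mathcal G_l$ we have $\theta_l\le C|\Delta_l|/\sqrt{l+1}\le C\varepsilon/\sqrt{l+1}$. Moreover:*

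1. *Outside a negligible event, $|\Delta_l|\ge c\tau_l$ for all $l$.*
2. *There is a constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, then outside an event of probability $n^Ce^{-c\log^2n}$ we have $|\Delta_l|\asymp\tau_l$ and $\theta_l\asymp\tau_l/\sqrt{l+1}$ for all $l$.*

*Proof.* Write $q=q_l(x)$ and $q'=q_l(y)$. The first assertion follows from
$$|\Delta_l|^2=(\sqrt q-\sqrt{q'})^2+2\sqrt{qq'}\,(1-\cos\theta_l).$$
We have $|\Delta_{l+1}|^2=Y_{l+1}|\Delta_l|^2$, with $Y_{l+1}$ as in Lemma B.1. The arc-cosine formula (Cho & Saul, 2009) states that $2\,\mathbb E\,z(x)_+z(y)_+=\sqrt{qq'}\,(\sin\theta_l+(\pi-\theta_l)\cos\theta_l)/\pi$. It gives
$$\mu_{l+1}=1-\frac{2\sqrt{qq'}\,(\sin\theta_l-\theta_l\cos\theta_l)}{\pi|\Delta_l|^2}\in[1-\theta_l/\pi,\,1].$$
Assume $\mathcal G_L$ and the conclusion of Lemma B.1 with $\eta=1/2$.

For part 1, let $j\le l$ be the last index with $|\Delta_j|\ge\tau_l$. Every $\mu_i$ is at least $1/2$, and $\mu_{i+1}\ge1-C\tau_l/\sqrt{i+1}$ for $j<i<l$. Since $\tau_l\sqrt l\le1$, the product $\mu_{j+1}\cdots\mu_l$ is bounded below.

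For part 2, (G4) gives $|\sqrt q-\sqrt{q'}|\le C\varepsilon/\sqrt{l+1}$. By part 1 this is at most $|\Delta_l|/2$, provided $\varepsilon_0$ is small and $l$ exceeds a constant. For smaller $l$ we use $|a_l(x)\wedge a_l(y)|\ge|\Delta_l|$. In both cases
$$\theta_l\asymp1-\mu_{l+1}\asymp|\Delta_l|/\sqrt{l+1}.$$

Put $r_l=|\Delta_l|\sqrt{l+1}$ and $j=\lfloor l/2\rfloor$. Lemma B.1 gives $|\Delta_i|\ge|\Delta_l|/2$ for $i\le l$, and then $r_l^2\le4r_j^2e^{-cr_l}$. Thus $r_l\le\max(r_j,C)$, and $r_l\le C$ by induction. Together with $|\Delta_l|\le2\varepsilon$, this proves the claim. ∎

**Lemma B.4.** *For fixed $p\ge1$,*
$$\mathbb E\big[\|J_L(x)-J_L(y)\|^{p};\,\mathcal G_L\big]\le C\big(\sqrt L\max(\varepsilon,\delta)\big)^{p/2}.$$

*Proof.* Fix a unit vector $v$ and put $E_l=(J_l(y)-J_l(x))v$. Separating the neurons that flip gives $|E_l|^2\le Y_l|E_{l-1}|^2+F_l$. Here $Y_l$ is as in Lemma B.1 with mean one, and
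$$F_l=\frac2n\sum_{\rm flips}\Big((w\cdot J_{l-1}(x)v)^2+(w\cdot J_{l-1}(y)v)^2\Big).$$
Outside a negligible event, $|E_L|^2\le2\sum F_l$. By (1), (5) and Lemma B.3,
$$\mathbb E\Big(\sum_l\mathbf 1_{\mathcal G_{l-1}}F_l\Big)^p\le C(\varepsilon\sqrt L)^p+Cn^{1-p}\varepsilon\sqrt L.$$
Since $1/n=\delta\sqrt L$, this proves the lemma with exponent $2p$, and hence with exponent $p$. ∎

Now let $B\subset\mathcal M$ be a convex body containing $x$, of diameter $r\le K\delta$ with $K$ fixed. Call a neuron *unstable* if its preactivation vanishes somewhere on $B$. If there are $N_B$ unstable neurons, at most $2^{N_B}$ regions meet $B$.

For the neuron $\nu=(j,i)$, number $i$ in layer $j$, put
$$\rho_\nu=(z_\nu)_+-\mathbf 1\{z_\nu(x)>0\}\,z_\nu,\qquad u_\nu^l=\sqrt{2/n}\,P_{j\to l}(x)e_i.$$
Induction over the layers gives, for $y\in B$,
$$h_l(y)=h_l(x)+J_l(x)(y-x)+\sum_\nu u^l_\nu\,\rho_\nu(y),\tag{6}$$
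where the sum runs over the unstable neurons of the first $l$ layers. By (2), outside a negligible event all $|u_\nu^l|\le C/\sqrt n$.

**Lemma B.5.** *On $\mathcal G_{l-1}$, a neuron of layer $l$ is unstable with conditional probability at most $Cr/\sqrt l$. For fixed $p\ge1$,*
$$\mathbb E[2^{pN_B};\mathcal G_L]\le C,\qquad \mathbb E\Big[\sup_B\|J_L-J_L(x)\|^p;\,\mathcal G_L\Big]\le Cn^{-p/2},$$
*where the supremum is over the regions meeting $B$.*

*Proof.* Write $\omega=\zeta\,a_{l-1}(x)/\sqrt{q_{l-1}(x)}+\omega^\perp$, and put
$$S=\sup_{y\in B}|\omega^\perp\cdot(a_{l-1}(y)-a_{l-1}(x))|.$$
By (G1), instability forces $|\zeta|\le2S/\sqrt{q_{l-1}(x)}$. Given $\omega^\perp$, this has probability at most $CS/\sqrt l$. Comparing with the process $2g\cdot(y-x)$, for a standard Gaussian $g\in\mathbb R^d$, gives $\mathbb ES\le Cr$.

This proves the first assertion. The bounds $Cr/\sqrt l$ sum to at most $Cr/\delta$ over all neurons, so successive conditioning gives the exponential moments of $N_B$.

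Let $\ell_\nu$ and $\ell^\perp$ be the Lipschitz constants on $B$ of $z_\nu$ and of $\omega^\perp\cdot a_{l-1}$. Then $S\le r\ell^\perp$. If $\nu$ is unstable, then $\ell_\nu\le2|\zeta|+\ell^\perp\le3\ell^\perp$.

If the earlier layers contain $N'$ unstable neurons, then $\ell^\perp$ is a maximum of at most $2^{N'}$ norms of $d$-dimensional Gaussian vectors with bounded covariance. Therefore
$$\mathbb E[\mathbf 1_{\nu\text{ unstable}}\,\ell_\nu^{2p}\mid\mathcal F_{l-1}]\le Cr\,l^{-1/2}\,\mathbb E[(\ell^\perp)^{2p+1}\mid\mathcal F_{l-1}]\le Cr\,l^{-1/2}2^{N'}.$$
Summing over neurons gives $\mathbb E[\sum_{\rm unstable}\ell_\nu^{2p};\mathcal G_L]\le C$. By (6), outside a negligible event the supremum in the lemma is at most $Cn^{-1/2}N_B\max_{\rm unstable}\ell_\nu$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.4 The upper bounds in Theorem 4.1

Given the hidden layers, two regions overlap exactly when $\ker A$ contains a chord between their hidden images. The probability of this is a Grassmann angle (Grünbaum, 1968), which we estimate with the following fact.

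*Suppose that $S$ lies in a subspace $V$ of dimension at most $2d+1$, and in a ball of radius $r$ whose center has norm at least $\varrho$. Then $\mathbb P(0\in AS)\le C(r/\varrho)^m$.*

Indeed, assume $r\le\varrho/10$ and choose $v\in S$. If $0\in AS$, then $|Av|\le4r\|A|_{V\cap v^\perp}\|$. The two sides are independent, and the bound follows from the density of $Av$.

Tile $\mathcal M$ by cubes of side between $\delta/2$ and $\delta$. Lemma B.5 bounds the expected number of regions by $CR$. For tiles $B,B'$ with centers $x,y$, let $O(B,B')$ count the pairs of distinct regions glued at some point of $B\times B'$. Put $\chi=\max(m-d+1,0)$ and $J=J_L(x)$. We work on $\mathcal G_L$ and discard negligible events.

**Distant tiles.** Suppose $\varepsilon=|x-y|\ge K\delta$, for a large constant $K$. Define
$$\kappa=n^{-1/2}+\|J_L(y)-J\|+\sup_B\|J_L-J\|+\sup_{B'}\|J_L-J_L(y)\|+\int_0^1\|J_L(x+t(y-x))-J\|\,dt.$$
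Then $\kappa\le C$. By Lemmas B.4 and B.5, $\mathbb E[\kappa^p;\mathcal G_L]\le C\min(1,\varepsilon\sqrt L)^{p/2}$.

For $x'\in B$ and $y'\in B'$, write
$$(y'-y)-(x'-x)=\lambda(y-x)+t^\perp,\qquad t^\perp\perp y-x.$$
Here $|\lambda|\le C\delta/\varepsilon\le1/2$. Since $\Delta_L=J(y-x)+O(\varepsilon\kappa)$,
$$h_L(y')-h_L(x')=(1+\lambda)\Delta_L+Jt^\perp+O(\delta\kappa).$$

After division by $1+\lambda$, these chords are covered by $C\kappa^{1-d}$ balls of radius $C\delta\kappa$. They are also covered by one ball of radius $C\delta$. By Lemma B.3, all the centers have norm at least $c\tau$. The chords between two given regions span at most $2d+1$ dimensions. Using the better of the two covers, that pair is counted with probability at most $C(\delta/\tau)^m\kappa^\chi$.

There are at most $2^{N_B+N_{B'}}$ pairs, so Hölder's inequality gives
$$\mathbb E\,O(B,B')\le C(\delta/\tau)^m\min(1,\varepsilon\sqrt L)^{\chi/2}.\tag{7}$$

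**Nearby tiles.** If $\varepsilon<K\delta$, let $\kappa$ be $n^{-1/2}$ plus the supremum of $\|J_L-J\|$ on the convex hull of $B\cup B'$. Each chord, divided by $|y'-x'|$, is within $\kappa$ of $J(S^{d-1})$. The same covering argument bounds the probability for each pair by $C\kappa^\chi$. Hence $\mathbb E\,O(B,B')\le Cn^{-\chi/2}$.

**Summation.** At most $Cj^{d-1}$ tiles have their center at distance between $j\delta$ and $(j+1)\delta$ from a given center. Thus
$$\mathbb E\,O\le CR\sum_{j=1}^nj^{d-1-m}(j/n)^{\chi/2}+CR^2n^{-m}.$$
The sum is $O(n^{d-m})$ for $m\le d$. It is $O(n^{-1}\log n)$ for $m=d+1$, and $O(n^{-\chi/2})$ for $m\ge d+2$. Since $n^d\le R$, the upper bound follows. ∎

### B.5 The lower bounds in Theorem 4.1

Let $G_x$ be the region containing $x$. The event $y\in G_x$ means that no neuron flips. For $\varepsilon\le\varepsilon_0$, Lemma B.3 bounds its probability by
$$e^{-c\min(\varepsilon/\delta,\,n)}+n^Ce^{-c\log^2n}.$$
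For $\varepsilon>\varepsilon_0$, the first layer alone gives the bound $e^{-cn}$. Integrating over $y$ yields $\mathbb E\operatorname{vol}G_x\le C\delta^d$. The number of regions is $\int dx/\operatorname{vol}G_x$, so its mean is at least $cR$ by Jensen's inequality.

Now take $x,y$ in the concentric cube of half the side length, with $K\delta\le\varepsilon\le\varepsilon_0$. We may assume that $\varepsilon_0$ is small compared with that side length. In this section put $\kappa^2=\tau\sqrt L\asymp\min(1,\varepsilon\sqrt L)$. For $\gamma=(\gamma_0,\gamma_1,\gamma_2)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, define
$$V_l\gamma=\gamma_0\Delta_l/\tau+J_l(x)\gamma_1+J_l(y)\gamma_2.$$

**Lemma B.6.** *If the constant $K$ is large enough, then with probability at least $0.9$ all $2d+1$ singular values of $V_L$ lie in $[c\kappa,C]$, and $d$ of them are at least $1/2$.*

*Proof.* The upper bound and the last assertion follow from (G1) and Lemma B.3. For the lower bound we use the layers $l>\lfloor L/2\rfloor$.

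Let $\mathcal H_{l-1}\in\mathcal F_{l-1}$ be the event that $\mathcal G_{l-1}$ holds and that the estimates of Lemma B.3(2) hold at layer $l-1$. On this event $\theta:=\theta_{l-1}\asymp\tau/\sqrt L=\kappa^2/L$.

Write the $i$-th coordinate of $V_l\gamma$ as $\sqrt{2/n}\;v_{l,i}\cdot\gamma$. If the neuron is active at both points, then $v_{l,i}\cdot\gamma=w\cdot V_{l-1}\gamma$. If it is active only at $x$, then
$$v_{l,i}\cdot\gamma=\omega\cdot u,\qquad u=-\gamma_0a_{l-1}(x)/\tau+(J_{l-1}(x)\gamma_1,0).$$

Let $u_0$ be the coordinate of $u$ along $a_{l-1}(x)$, and let $u'$ be its orthogonal component. Split $u'$ into a coordinate $u_1$ in the plane of $a_{l-1}(x),a_{l-1}(y)$ and a remainder $u''$. Polar coordinates in that plane give
$$\mathbb E[\mathbf 1_{x\text{ only}}(\omega\cdot u)^2\mid\mathcal F_{l-1}]=\frac1{2\pi}\int_0^\theta\Big(2(u_0\sin\phi-u_1\cos\phi)^2+|u''|^2\Big)d\phi\asymp\theta\,(\theta^2u_0^2+|u'|^2).$$
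The corresponding fourth moment is at most $C\theta(\theta^2u_0^2+|u'|^2)^2$.

By (G2), $|u'|\asymp|\gamma_1|$. Also $\theta\sqrt{q_{l-1}}/\tau\asymp1$. It follows that $\theta^2u_0^2+|u'|^2\asymp\gamma_0^2+|\gamma_1|^2$. Neurons active only at $y$ satisfy the same estimates with $\gamma_2$ in place of $\gamma_1$.

Consider the matrix
$$F=\frac2n\sum_{l>\lfloor L/2\rfloor}\mathbf 1_{\mathcal H_{l-1}}\sum_{i\text{ flips}}v_{l,i}v_{l,i}^{T}.$$
When all $\mathcal H_{l-1}$ hold, the conditional means of its terms sum to at least $c\kappa^2I$. The centered sum is a martingale whose mean squared Frobenius norm is at most $C\kappa^2/n$. Since $n\kappa^2\ge c\min(K,n)$, Chebyshev's inequality gives $F\succeq c\kappa^2I$ with probability at least $0.95$.

It remains to show that later layers preserve this contribution. We have
$$|V_l\gamma|^2=Y_l|V_{l-1}\gamma|^2+\frac2n\sum_{i\text{ flips}}(v_{l,i}\cdot\gamma)^2,$$
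where $Y_l$ comes from the neurons active at both points. That event has probability at least $1/4$, so $\mu_l\ge c$. By (5), also $\mu_l\ge1-C\theta_{l-1}$. These angles sum to at most $C\kappa^2\le C$.

Lemma B.1 therefore gives $|V_L\gamma|^2\ge c\,\gamma^TF\gamma$ for all $\gamma$ in a $1/n$-net of the unit sphere, except on a negligible event or when some $\mathcal H_{l-1}$ fails. Since $\|V_L\|\le C$ and $\kappa\ge cn^{-1/2}$, the bound $|V_L\gamma|\ge c\kappa$ extends to all unit vectors. ∎

By Lemma B.5 and Markov's inequality, there is a constant $\eta>0$ such that the following all hold with probability at least $1/2$:

- the conclusion of Lemma B.6, which in particular implies $G_x\ne G_y$;
- $G_x$ and $G_y$ contain the balls of radius $\eta\delta$ about $x$ and $y$;
- both regions have volume at most $C\delta^d$.

Condition on such hidden layers. For $t=(\gamma_1,\gamma_2)$ with $|t|<\eta\delta/\tau$, the vector $\tau V_L(1,t)$ is a chord between the two regions.

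Restrict $t$ to $m$ coordinates, including all those of $\gamma_1$ if $m\ge d$. Let $V'$ be the resulting matrix with $m+1$ columns. The kernel of $A$ on its range is a uniformly random line. By the formula for a solid angle, the regions overlap with probability at least
$$c\,\det(V'^TV')^{1/2}\int_{|t|<\eta\delta/\tau}\frac{dt}{|V'(1,t)|^{m+1}}\ \ge\ c\,(\delta/\tau)^m\det(V'^TV')^{1/2}.$$
The last factor is always at least $c\kappa^{m+1}$. When $m\ge d$, it is at least $c\kappa^{m-d+1}$.

Finally, we use the identity
$$O=\frac12\iint\frac{\mathbf 1\{G_x\ne G_y\text{ and they overlap}\}}{\operatorname{vol}G_x\,\operatorname{vol}G_y}\,dx\,dy.$$
Pairs with $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$ have $\kappa\asymp1$ and $\delta/\tau\asymp1/n$. They contribute at least $cR^2n^{-m}$. For $m\le d$, this dominates the other term of the theorem.

For $m>d$, the pairs with $K\delta\le\varepsilon\le\varepsilon_0/\sqrt L$ contribute at least
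$$cR\,n^{-(m-d+1)/2}\int_K^{\varepsilon_0n}j^{(d-m-1)/2}\,dj\ \asymp\ R\,\Lambda\,n^{-(m-d+1)/2}.$$
This completes the proof of Theorem 4.1. ∎

### B.6 Proofs of Theorem 4.2 and Corollary 4.3

Let $d<m\le2d$, $\chi=m-d+1$ and $Q=[-1,1]^d$. Put $U=Q\cap\{t_d\le-1/2\}$ and $U'=Q\cap\{t_d\ge0\}$.

**Lemma B.7.** *For every cube $B=x+\delta Q\subset\mathcal M$, the boxes $x+\delta U$ and $x+\delta U'$ carry a closed overlap with probability at least $cn^{-\chi/2}$.*

*Proof.* **Step 1: a model.** Write $t=(t',t_d)$. Choose a smooth map $\varphi:U'\to\mathbb R^{m-d}$ that has $0$ as a regular value and whose zero set is a $(2d-m)$-sphere in the interior of $U'$. Choose a continuous $g:Q\to\mathbb R^\chi$ that equals $(t_d+3/4,0)$ on $U$ and $(0,\varphi)$ on $U'$. Put $f_0(t)=(t',g(t))$.

On $U\times U'$, the difference $f_0(t)-f_0(\tilde t)$ has regular zeros in the interior and no zeros on the boundary. By the Brouwer degree on a small transverse $m$-disc, every continuous map uniformly close to $f_0$ has a closed overlap on $U,U'$.

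Approximate $g$ by a shallow ReLU network, and use $y_+=y+(-y)_+$ to choose the signs of its neurons. An affine change of target coordinates removes the constant term and the terms linear in $t'$. We obtain
$$f_1(t)=\Big(t',\ \alpha_0t_d+\sum_{j=1}^K\alpha_j\,\psi_j(t)_+\Big),$$
where each $\psi_j$ is affine, takes both signs on $Q$, and has $\psi_j(0)<0$. Every continuous map close enough to $f_1$ still has a closed overlap. These choices depend only on $d,m$. Fix a sufficiently small $\eta>0$.

**Step 2: the hidden layers.** Say that a neuron has *type $j$* if
$$\sup_{t\in Q}|z(x+\delta t)/\delta-\psi_j(t)|\le\eta.$$
Such a neuron is unstable on $B$ and inactive at $x$. List the neurons layer by layer. We claim that, with probability at least $c$, exactly $K$ neurons $\nu_1<\dots<\nu_K$ are unstable and $\nu_j$ has type $j$.

Consider a neuron of layer $l$. Call the history good if $\mathcal G_{l-1}$ holds and all $|u_\nu^{l-1}|\le C/\sqrt n$. Suppose that it is good, and that the earlier unstable neurons number at most $K$ and each have a type. By (6),
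$$z(x+\delta t)=z(x)+\delta\,w\cdot J_{l-1}(x)t+\sum_\nu(w\cdot u_\nu^{l-1})\rho_\nu,\qquad|\rho_\nu|\le C\delta.$$

By (G1) and (G2), the Gaussian vector $(z(x)/\sqrt{q_{l-1}(x)},\,J_{l-1}(x)^Tw)$ has covariance between $cI$ and $CI$. So the affine part is within $\eta\delta/2$ of $\delta\psi_j$ with probability at least $c\delta/\sqrt l\ge c/(nL)$. Given such a value of this vector, each $w\cdot u^{l-1}_\nu$ has mean and standard deviation $O(n^{-1/2})$. Hence the neuron has type $j$ with probability at least $c/(nL)$. By Lemma B.5, it is stable with probability at least $1-C\delta/\sqrt l$.

If the history ceases to be good, replace the later outcomes by independent ones obeying the same bounds. This changes probabilities by a negligible amount. Different choices of $\nu_1,\dots,\nu_K$ give disjoint events, whose total probability is at least
$$\binom{nL}K\Big(\frac c{nL}\Big)^K\prod_{l=1}^L\Big(1-\frac{C\delta}{\sqrt l}\Big)^n\ge c'.$$
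This proves the claim.

**Step 3: the output layer.** Since $\nu_j$ is inactive at $x$, its coordinate vector is orthogonal to all vectors propagated into its layer from earlier ones. It is also orthogonal to the other coordinate vectors of that layer. Apply (2) to the polynomially many sums and differences of such vectors. Outside a negligible event, the vectors
$$J_L(x)e_1,\dots,J_L(x)e_d,\quad\sqrt n\,u^L_{\nu_1},\dots,\sqrt n\,u^L_{\nu_K}$$
then have Gram matrix between $cI$ and $CI$. Their images $X_1,\dots,X_{d+K}$ under $A$ therefore have a joint density that is bounded below on bounded sets. By (6),
$$\frac{\Phi(x+\delta t)-\Phi(x)}\delta=\sum_{i=1}^dt_iX_i+\frac1{\sqrt n}\sum_{j=1}^KX_{d+j}\big(\psi_j(t)_++O(\eta)\big).$$

Require that $|X_i-e_i|\le\eta$ for $i<d$. Let $T$ be the linear map of $\mathbb R^m$ with $TX_i=e_i$ for $i<d$ and $Te_i=e_i$ for $i\ge d$. It is within $C\eta$ of the identity. In the splitting $\mathbb R^m=\mathbb R^{d-1}\times\mathbb R^\chi$, require also that
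$$TX_d\in\operatorname{Ball}(0,\eta)\times n^{-1/2}\operatorname{Ball}(\alpha_0,\eta),\qquad TX_{d+j}\in\operatorname{Ball}((0,\alpha_j),\eta).$$
These conditions define a bounded set of volume $\asymp n^{-\chi/2}$, so they hold with probability at least $cn^{-\chi/2}$.

When they hold, apply $T$ and multiply the last $\chi$ coordinates by $\sqrt n$. The rescaled network is then within $C\eta+Cn^{-1/2}$ of $f_1$, so it has a closed overlap. ∎

**Proof of Theorem 4.2.** By (G3), Proposition 3.2 applies outside a negligible event. This gives the vanishing above degree $k$.

Pack $cR$ disjoint cubes $x+\delta Q$ into $\mathcal M$. Lemma B.7 and Proposition 3.2(3) give $\mathbb E\beta_k\ge cRn^{-\chi/2}$, which is part 1.

Proposition 3.2(2) gives $\mathbb E\beta_k\le\mathbb E\,O+o(1)$ for $m\ge d+2$, and $\mathbb E\beta_1=\mathbb E\,O+o(1)$ for $m=2d$. The condition $L\le n^{(m-d-1)/d}$ is equivalent to $R^2n^{-m}\le Rn^{-\chi/2}$. Parts 2 and 3 now follow from Theorem 4.1. ∎

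**Proof of Corollary 4.3.** By (G3) and Proposition 3.2(1), outside a negligible event the glued points form a set of dimension at most $2d-m<d$. An independent sample from a density misses this set almost surely. The divergence of the expected Betti number follows from Theorem 4.2, by part 1 when $d\ge2$ and by part 3 when $d=1$. ∎
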